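# Non-cooperative games with player-specific nonsmooth objectives: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex games with a fixed number of players in which each objective is the sum of a private convex function and a public coupling term. The coupling may be nonsmooth and may differ among the players. Consider any class of couplings closed under nonnegative combinations, addition of constants, playerwise affine substitutions and locally uniform limits. We show that the number of bits needed to reach an $\varepsilon$-Nash equilibrium, for Lipschitz objectives on the unit cube of dimension $n$, falls into one of three regimes. If every strongly connected group of players is monotone after a fixed weighting, $O(n^2\log^2(n/\varepsilon))$ bits suffice. If some groups are not, but each of these has a minmax potential that is concave for the maximizing team, then polynomially many bits in $n/\varepsilon$ suffice and a power of $1/\varepsilon$ is necessary. In all other cases $2^{n^c}$ bits are necessary for $\varepsilon=1/n$, even with randomization and unlimited local computation. A strongly connected class generated by piecewise affine couplings is in the first regime if it is equivalent, after a fixed weighting, to one whose nonsmooth term is convex and common to all players. Otherwise it is in the third.

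**Keywords** Nash equilibrium problem · Nondifferentiable objective function · Distributed algorithm · Communication complexity · Monotonicity

## 1 Introduction

A convex minimization problem whose data are spread over several agents can be solved to high accuracy by exchanging few bits [25]. In a non-cooperative game, convexity of every player's problem gives no such guarantee [5,15], and a distributed algorithm needs some assumption on how the players interact. The usual ones are monotonicity, possibly after weighting the players as in Rosen [21], related contraction conditions, and the existence of a potential [19].

With nonsmooth objectives a further assumption appears. Facchinei, Pang and Scutari [14] obtained distributed algorithms for games whose nonsmooth part, typically a pointwise maximum, is a single function shared by all players. They left open the case in which each player has a nonsmooth part of its own. Later algorithms for nonsmooth and robust games, such as those in [1,27], again rest on sufficient conditions, and do not tell how far these conditions could be relaxed.

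In this paper we determine the limit of such relaxations for all classes of games that are closed under the basic modelling operations. These operations are adding coupling terms, scaling them, applying affine maps to each player's variables, and passing to limits. The number of players is fixed, the strategy sets are cubes, the objectives are Lipschitz, and each player has a convex cost that the others do not know. We split the players into strongly connected groups according to who influences whom. The worst-case number of bits needed to find an $\varepsilon$-equilibrium in dimension $n$ is then as follows (Theorem 1).

| Type | Structure of the groups | Number of bits |
|---|---|---|
| I | all are weighted monotone | $O(n^2\log^2(n/\varepsilon))$ |
| II | each is weighted monotone or has a minmax potential, and not type I | polynomial in $n/\varepsilon$; at least $\varepsilon^{-c}$ in some fixed dimension |
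| III | anything else | at least $2^{n^c}$ for $\varepsilon=1/n$ |

A minmax potential is a function that one team of players minimizes and a second, possibly empty, team maximizes, and that is jointly concave for the second team. This is the structure obtained when a common maximum is pulled out and handed to an additional player, as in [14].

The classification answers the question of [14] for closed classes. Player-specific nonsmooth terms can be handled with polynomial communication in types I and II, and in no other case. For strongly connected classes generated by piecewise affine terms, a common nonsmooth part, up to weights, is necessary and sufficient (Theorem 2). For instance, the two couplings $(|x^1-x^2|,|x^1-x^2|)$ and $(|x^1-x^2|,(1+\delta)|x^1-x^2|)$ generate a class of type III for every $\delta>0$. If a class of type III is generated by finitely many couplings given by finite maxima of rational polynomials, the centralized problem is PPAD-hard as well (Theorem 3).

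Classifying problems by their allowed building blocks goes back to Schaefer [23]. The closest equilibrium results are those of Cai and Daskalakis [11], who showed that combining tractable kinds of polymatrix interactions can be PPAD-hard, and of Chen, Paparas and Yannakakis [12], who derived hardness of markets from non-monotonicity. Finite games between a team and one adversary [24] admit an approximation scheme [2]. Games between two teams and nonconvex-nonconcave minmax problems were recently shown to be hard [3,8,9,10]. Communication lower bounds are known for general games and fixed points [5,15] and for local search and potential games [4,6]. These bounds concern particular, very expressive families. Our main step shows that *every* class outside the tractable ones contains such a family. The ingredients taken from earlier work are credited where they are used.

Section 2 defines the model and the three types. Section 3 gives the algorithms. Section 4 proves the lower bounds and the trichotomy, and Sect. 5 applies it to minmax objectives.

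## 2 Problem description and preliminaries

The number $N\ge2$ of players is fixed. Player $i$ controls $x^i\in\mathbb R^{n_i}$ and, given the rivals' variables $x^{-i}$, solves

$$
\underset{x^i\in X_i}{\text{minimize}}\quad \theta_i(x)\triangleq p_i(x^i)+g_i(x^i,x^{-i}). \tag{1}
$$

We write $X\triangleq\prod_iX_i$ and $x^I\triangleq(x^i)_{i\in I}$. The *regret* of player $i$ at $x$ is $\theta_i(x)-\min_{y^i\in X_i}\theta_i(y^i,x^{-i})$. A point of $X$ is an *$\varepsilon$-equilibrium* if no regret exceeds $\varepsilon$.

**Definition 1** A *coupling* is a tuple $g=(g_1,\dots,g_N)$ of continuous functions on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ such that $g_i$ is convex in $x^i$. A *class* is a nonempty set $\mathcal C$ of couplings, with varying block dimensions, that is closed under

(a) nonnegative linear combinations and the addition of constants to the $g_i$;

(b) substitutions $g\mapsto g(A_1x^1+b^1,\dots,A_Nx^N+b^N)$ with arbitrary rectangular matrices $A_i$;

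(c) locally uniform limits. □

Every nonempty set $\mathcal T$ of couplings generates a smallest class. Below, $c$, $C$ and the constants in $O(\cdot)$ are positive, may depend on the class, and may change from line to line.

The game (1) is *normalized* if $X_i=[0,1]^{n_i}$, each $g_i$ is 1-Lipschitz on a neighborhood of $X$, and each $p_i$ is convex and 1-Lipschitz on $X_i$. The coupling is public, while $p_i$ is known to player $i$ only. The players broadcast bits, may use shared randomness, and have unlimited computing power.

Let $\operatorname{Com}(n,\varepsilon)$ be the least number of bits with which, in every normalized game with $g\in\mathcal C$ and $\sum_in_i\le n$, the players can agree on an $\varepsilon$-equilibrium with probability at least $2/3$. A candidate point can be checked with one bit per player, so the value $2/3$ is immaterial. We always take $n\ge N$ and $\varepsilon\le1/2$.

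**Definition 2** Let $I$ be a set of players, let $r=(r_i)_{i\in I}$ have nonzero entries, and put $I_\pm\triangleq\{i\in I:\pm r_i>0\}$.

(a) A coupling $g$ is *$r$-monotone* if $r>0$ and
$$
\sum_{i\in I}r_i\big(\nabla_{x^i}g_i(x)-\nabla_{x^i}g_i(y)\big)^T(x^i-y^i)\ge0
$$
whenever $x$ and $y$ agree outside $I$ and these gradients exist.

(b) A function $P$ is an *$r$-minmax potential* of $g$ if $r_ig_i-P$ is independent of $x^i$ for every $i\in I$, and $P$ is jointly concave in $x^{I_-}$. □

When $I_-$ is empty, (b) defines a weighted potential in the usual sense.

Let $\omega_s$ be a $C^\infty$ product probability density supported in the cube of radius $s$, and put $g^s\triangleq\omega_s*g$. As a limit of Riemann sums of translates, $g^s$ belongs to every class containing $g$. Moreover $g^s\to g$ locally uniformly as $s\downarrow0$.

**Proposition 1** *Fix $I$ and $r$. A coupling $g$ is $r$-monotone if and only if all $g^s$ are. For $r>0$ the $r$-monotone couplings form a class. For any $r$, the couplings with an $r$-minmax potential form a class.*

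*Proof* By convexity, $\nabla_{x^i}g_i$ exists almost everywhere and is locally bounded, and $\nabla_{x^i}g_i^s$ is its average. Hence monotonicity passes from $g$ to $g^s$. Conversely, $\nabla_{x^i}g_i^s(x)\to\nabla_{x^i}g_i(x)$ wherever the latter exists [20, Theorem 24.5].

Convolution is linear and turns locally uniform convergence into convergence of gradients. Monotonicity therefore passes to nonnegative combinations and to limits. It passes to substitutions by the chain rule when $g$ is smooth, and by a limit in general.

For potentials only limits need an argument. Subtracting a function of the variables outside $I$, we may assume that $P=0$ when $x^I=0$. Moving from $0$ to $x^I$ one block at a time expresses $P(x)$ as a sum of differences of the functions $r_ig_i$. Thus the potentials converge together with the couplings, and both defining properties survive. □

Draw an arc $j\to i$, for $j\ne i$, if for some $g\in\mathcal C$ a difference $g_i(x^i,x^{-i})-g_i(y^i,x^{-i})$ depends on $x^j$. A *component* is a strongly connected component of this graph. The class is *strongly connected* if there is only one component.

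**Definition 3** A component $I$ is *monotone* if there is one vector $r$ for which all $g\in\mathcal C$ are $r$-monotone. It *has a minmax potential* if there is one vector $r$ for which all $g\in\mathcal C$ have an $r$-minmax potential. The class is of *type I* if all components are monotone. It is of *type III* if some component has neither property, and of *type II* otherwise. □

The operations in Definition 1 create no new arcs. By Proposition 1, the type can therefore be read off from any generating set.

### 2.1 Games over shared resources

Suppose the players share resources $k=1,\dots,K$. Player $i$ puts the load $A_{ki}x^i+b^{ki}$ on resource $k$, and the resulting costs are described by some $g^k\in\mathcal T$. The total coupling is

$$
g(x)=\sum_{k=1}^K c_k\,g^k(A_{k1}x^1+b^{k1},\dots,A_{kN}x^N+b^{kN}),\qquad c_k\ge0 . \tag{2}
$$

The transmission rates in [14, Sect. 2.1] have this additive form, with channels as resources. Up to constants and limits, the couplings (2) make up the class generated by $\mathcal T$.

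All three types occur for a single bilinear generator with scalar blocks.

- The coupling $(x^1x^2,-x^1x^2)$ is monotone and gives type I.
- The coupling $(P,P,-P)$ with $P=x^1x^2+x^2x^3$ gives type II. Here $P$ is a minmax potential, while monotonicity would require $r_1+r_2=0$.
- The coupling $(P,P,-P,-P)$ with $P=x^1x^2+x^2x^3+x^3x^4$ gives type III. Monotonicity fails as before. A potential forces $r$ to be a multiple of $(1,1,-1,-1)$, and concavity fails for either sign.

## 3 Distributed algorithms for types I and II

Order the components so that no arc leads from a later one to an earlier one. We treat them in this order, keeping all variables outside the current component $I$ fixed. Later changes do not affect the regrets of the players in $I$, so it suffices to handle one component.

We first smooth and regularize. Put $\mu\triangleq\varepsilon/(4n)$ and

$$
\tilde\theta_i(x)\triangleq p_i(x^i)+\tfrac\mu2\|x^i\|^2+g_i^s(x),
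$$

where $s$ is so small that, on $X$, each $g^s_i$ is 1-Lipschitz and within $\varepsilon/8$ of $g_i$. Then $\tilde\theta_i$ is 3-Lipschitz and within $\varepsilon/4$ of $\theta_i$. It suffices to find an $\varepsilon/2$-equilibrium for the $\tilde\theta_i$, and in this section regrets refer to these functions.

Suppose $g^s$ is $w$-monotone on a set $J$ of players. Let $x^*$ be a Nash equilibrium of these players, the others being fixed; one exists by [21]. Let $x\in X$ agree with $x^*$ outside $J$, and let $\xi^i$ be a subgradient of $\tilde\theta_i(\bullet,x^{-i})$ at $x^i$ with $\|\xi^i\|\le3$. The optimality conditions at $x^*$, convexity of the $p_i$ and monotonicity give

$$
\sum_{i\in J}w_i(\xi^i)^T(x^i-x^{*,i})\ \ge\ \mu\|x-x^*\|_w^2,\qquad \|z\|_w^2\triangleq\sum_{i\in J}w_i\|z^i\|^2. \tag{3}
$$

Let $\lambda\triangleq(\varepsilon/n)^C$ with $C$ large, and let $\hat\xi^i$ be a rounding of $\xi^i$ with $\|\hat\xi^i-\xi^i\|\le\lambda$. Broadcasting all the $\hat\xi^i$ takes $O(n\log(n/\varepsilon))$ bits.

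For a monotone component with weights $r$ we use the method of centers of gravity, as is done for minimization in [25].

**Algorithm 1** Start with $K=\prod_{i\in I}X_i$. Let $x$ be the centroid of $K$, and stop if all players in $I$ report regret at most $\varepsilon/2$. Otherwise broadcast the $\hat\xi^i$, replace $K$ by
$$
\Big\{z\in K:\ \sum_{i\in I}r_i(\hat\xi^i)^T(x^i-z^i)\ge0\Big\},
$$
and repeat. □

**Proposition 2** *On a monotone component, Algorithm 1 stops after $O(n^2\log^2(n/\varepsilon))$ bits.*

*Proof* Regrets are 6-Lipschitz. If the algorithm does not stop at $x$, then $\|x-x^*\|>\varepsilon/12$, and the right side of (3) is at least $c\varepsilon^3/n$. Hence every cut is strictly satisfied on the copy of the initial cube shrunk towards $x^*$ by the factor $\lambda$. This copy has volume at least $\lambda^n$. A cut through the centroid leaves at most the fraction $1-1/e$ of the volume [17]. So there are $O(n\log(n/\varepsilon))$ iterations. □

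Now let $I$ have a minmax potential, with weights scaled so that $|r_i|\ge1$. Write $u=x^{I_+}$ and $y=x^{I_-}$, and let $P$ be a minmax potential of $g^s$. Define

$$
\Psi(u,y)\triangleq P(x)+\sum_{i\in I}r_i\Big(p_i(x^i)+\tfrac\mu2\|x^i\|^2\Big),\qquad \Phi(u)\triangleq\max_y\Psi(u,y).
$$

A unilateral move of player $i$ changes $\Psi$ by $r_i$ times the change of $\tilde\theta_i$. Thus $\Psi$ is Lipschitz with constant $L\triangleq3\sum_i|r_i|$ and convex in each block of $u$. It is also $\mu$-strongly concave in $y$. Its maximizer $y(u)$ is an equilibrium of the team $I_-$, on which $g^s$ is monotone with weights $|r_i|$.

The next algorithm decreases the maximum function $\Phi$, an idea used for finite adversarial team games in [2]. Put $\eta\triangleq\varepsilon/4$ and $\tau\triangleq\mu\eta^2/(32L^3\sqrt n)$.

**Algorithm 2** Starting from any $u$, repeat the following steps.

1. The players in $I_-$ perform enough projected steps $y^i\leftarrow\Pi_{X_i}(y^i-\lambda\hat\xi^i)$ to guarantee $\|y-y(u)\|\le\varepsilon/48$.
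2. If all players in $I_+$ report regret at most $\varepsilon/2$, stop. Otherwise one player with larger regret broadcasts a best response, rounded to within $\varepsilon/24$. With $\hat u$ the resulting unilateral deviation, set $u\leftarrow u+\tau(\hat u-u)$. □

**Proposition 3** *On a component with a minmax potential, Algorithm 2 finds an $\varepsilon/2$-equilibrium with $(n/\varepsilon)^{O(1)}$ bits.*

*Proof* By (3), with $w_i=|r_i|$, one projected step satisfies
$$
\|y^+-y(u)\|_w^2\le(1-2\lambda\mu)\|y-y(u)\|_w^2+C\lambda^2\sqrt n .
$$
Hence Step 1 needs a polynomial number of steps, known in advance. Afterwards the regrets in $I_-$ are at most $\varepsilon/8$, so the output is correct.

If Step 2 does not stop, the deviating player gains at least $3\varepsilon/8$ against $y$, and at least $\eta$ against $y(u)$. Therefore $\Psi(\hat u,y(u))\le\Psi(u,y(u))-\eta$. Let $u'=u+\tau(\hat u-u)$ and $y'=y(u')$. Adding the strong concavity inequalities at $y(u)$ and at $y'$ gives
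$$
\mu\|y'-y(u)\|^2\le2L\|u'-u\|\le2L\tau\sqrt n,
$$
that is, $2L\|y'-y(u)\|\le\eta/2$. By convexity in the block that moved,
$$
\Phi(u')\le\Psi(u,y')+\tau\big(\Psi(\hat u,y')-\Psi(u,y')\big)\le\Phi(u)-\tau\eta/2 .
$$
Since $\Phi$ varies by at most $L\sqrt n$, the number of iterations is polynomial. □

## 4 Lower bounds

We first show that a class not of type I can imitate certain linear vector fields. These fields allow us to embed nonconvex stationarity problems in games. We then show that the stationarity problems need much communication.

### 4.1 Linear fields inside a class

Let $\mathcal T$ generate $\mathcal C$. Take $g\in\mathcal T$, $s>0$, a point $b$ and directions $h^i\in\mathbb R^{n_i}$, and put $Hx\triangleq(x_1h^1,\dots,x_Nh^N)$ for $x\in\mathbb R^N$. The limit

$$
\lim_{t\downarrow0}\ \frac{g^s(b+tHx)+g^s(b-tHx)-2g^s(b)}{2t^2} \tag{4}
$$

is a quadratic member of $\mathcal C$. The *field* of a smooth game is the vector of the derivatives of each objective in its owner's variables. The field of (4) is $Mx$, where

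$$
M_{ij}=(h^i)^T\nabla^2_{x^ix^j}g_i^s(b)\,h^j. \tag{5}
$$

Let $\mathcal M$ be the convex cone generated by the matrices (5). Its elements have nonnegative diagonal, and it is invariant under $M\mapsto DMD$ for diagonal $D$. If $j\to i$ is an arc, then $M_{ij}\ne0$ for some $M\in\mathcal M$. Indeed, otherwise all $\nabla^2_{x^ix^j}g_i^s$ vanish, and letting $s\downarrow0$ shows that there is no arc.

Recall that a P-matrix is a matrix whose principal minors are all positive. We use three standard facts [13, Sects. 3.3 and 3.4].

- If $E$ is a P-matrix, then $\max_ve_v(Ee)_v\ge c_E\|e\|_\infty^2$ for all $e$, with $c_E>0$.
- If $M$ has no negative principal minor, then $M+\gamma\,\mathrm{Id}$ is a P-matrix for all $\gamma>0$.
- If all row sums of $M$ are negative, then $M$ has a negative principal minor.

**Definition 4** Consider finitely many scalar variables, each owned by a player. A matrix $Q$ indexed by them is *available* if $Qx$ is the field of a quadratic member of $\mathcal C$ plus convex quadratic private costs. (A player who owns no variable gets a dummy one.) A matrix is *realizable* if it equals $Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ for an available block matrix in which $Q_{22}$ is a P-matrix or is empty. The variables of the second block are called *auxiliary*. □

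Principal submatrices of elements of $\mathcal M$ are available, and so are nonnegative diagonal matrices. Both notions are preserved by nonnegative multiples, by changing the sign of a variable, and by sums, in which the auxiliary variables are kept disjoint.

**Proposition 4** *If $\mathcal C$ is not of type I, there are players $i_1\ne i_2$ and numbers $\rho_1,\rho_2>0$ such that, for $\alpha,\beta\in\{1,2\}$, the matrices*

$$
\pm[\,1\,]\qquad\text{and}\qquad\pm\begin{bmatrix}0&\rho_\alpha\\ \rho_\beta&0\end{bmatrix} \tag{6}
$$

*are realizable. The first acts on a variable of $i_\alpha$, and the second on two distinct variables owned by $i_\alpha$ and $i_\beta$. If $\mathcal C$ is of type III, there are also a player $i_3$, possibly equal to $i_1$, and a number $\rho_3<0$ such that this holds for $\alpha,\beta\in\{1,2,3\}$.*

*Proof* Let $I$ be a component that is not monotone. In type III, choose one that has no minmax potential either. All players below belong to $I$.

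*Step 1: a negative minor.* We use a separation argument of the kind familiar from diagonal stability [7]. Suppose that the cone of the row-sum vectors of $M_{II}$, $M\in\mathcal M$, misses the open negative orthant. Then there is a nonzero $r\ge0$ with $\sum_{i,j\in I}r_iM_{ij}\ge0$ on $\mathcal M$. Applying this to $DMD$ gives
$$
\sum_{i,j\in I}r_iM_{ij}d_id_j\ge0\qquad\text{for all }d .
$$
If $r_i>0=r_j$, this forces $M_{ij}=0$. Strong connectivity therefore gives $r>0$. By (5) and Proposition 1, $I$ is then monotone, a contradiction. Hence some $M_{II}$ has negative row sums, and so has a negative principal minor.

*Step 2: flexible players.* Call a player *flexible* if $[-1]$ is realizable on one of its variables. We claim that if $M\in\mathcal M$ and $M_{JJ}$ has a negative principal minor, then $J$ contains two flexible players.

Take a minimal $J'\subseteq J$ with $\det M_{J'J'}<0$. Since the diagonal is nonnegative, $|J'|\ge2$. For small $\gamma>0$, the available matrix $M_{J'J'}+\gamma\,\mathrm{Id}$ has negative determinant, and its proper principal submatrices are P-matrices. Its Schur complement on any one index is a quotient of a negative and a positive determinant. So every player in $J'$ is flexible.

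*Step 3: walks.* For flexible players $i,j$, possibly equal, let $V_{ij}$ be the set of pairs $(a,b)$ for which $\left[\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right]$ is realizable on two variables owned by $i$ and $j$. This is a linear subspace of $\mathbb R^2$. By flexibility, the off-diagonal pair of any realizable matrix on these two variables lies in $V_{ij}$.

A *walk* $W$ from $i$ to $j$ consists of players $i=j_0,j_1,\dots,j_k=j$, with consecutive ones distinct, and matrices $M^1,\dots,M^k\in\mathcal M$. Put
$$
a(W)\triangleq\prod_{t=1}^kM^t_{j_{t-1}j_t},\qquad b(W)\triangleq\prod_{t=1}^kM^t_{j_tj_{t-1}} .
$$
Strong connectivity provides, from any player to any other, a walk with $a\ne0$ and a walk with $b\ne0$.

If the endpoints are flexible, then $(a(W),b(W))\in V_{ij}$. For $k=0$, this follows from the private cost $\frac12(x+x')^2$. For $k\ge1$, take one variable for each position of the walk, and add the $2\times2$ principal submatrices of the $M^t$ on consecutive positions. Enlarge the diagonal of this tridiagonal matrix until its interior block $E$ is strictly diagonally dominant, and hence a P-matrix. The Schur complement on the endpoints has the off-diagonal pair $(-1)^{k-1}(a(W),b(W))/\det E$, where $\det E=1$ if $k=1$.

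By Steps 1 and 2 we may fix flexible players $i_1\ne i_2$. There are two cases.

*Step 4: some walk $W_0$ from $i_1$ to itself has $a(W_0)\ne b(W_0)$.* Since $(1,1)\in V_{i_1i_1}$, we get $V_{i_1i_1}=\mathbb R^2$. Take walks $W,W'$ from $i_1$ to $i_2$ with $a(W)\ne0$ and $b(W')\ne0$. If their pairs are linearly dependent, then $a(W)b(W)\ne0$, and the pair of $W_0$ followed by $W$ is independent of the pair of $W$. In either case $V_{i_1i_2}=\mathbb R^2$. The proposition holds with $i_3=i_1$ and $\rho=(1,1,-1)$.

*Step 5: every walk from $i_1$ to itself has $a=b$.* For each $j$, choose a walk $W_j$ from $i_1$ to $j$ and a walk $W_j'$ back, both with $a\ne0$. Concatenating them shows that
$$
r_j\triangleq a(W_j)/b(W_j)=b(W_j')/a(W_j')
$$
is well defined and nonzero. Concatenating $W_j$, one step from $j$ to $l$, and $W_l'$ gives

$$
r_jM_{jl}=r_lM_{lj}\qquad\text{for all }j,l\in I,\ M\in\mathcal M. \tag{7}
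$$

Thus $r_ia(W)=r_jb(W)$ for every walk from $i$ to $j$. Consequently $(1/r_i,1/r_j)\in V_{ij}$ whenever $i$ and $j$ are flexible.

Call a team $J\in\{I_+,I_-\}$ *convex* if the symmetric matrix $(|r_j|M_{jl})_{j,l\in J}$ is positive semidefinite for every $M\in\mathcal M$. An empty team is convex. A team that is not convex has a negative principal minor, so it contains two flexible players.

Suppose both teams were convex. By (7), the terms between the teams cancel in $\sum_{j,l\in I}|r_j|M_{jl}$, and $I$ would be monotone. Replacing $r$ by $-r$ if necessary, we may therefore assume that $I_+$ is not convex. Choose $i_1\ne i_2$ anew among its flexible players and put $\rho_\alpha=1/r_{i_\alpha}$. This proves the first assertion.

By (7), for every $g\in\mathcal T$ the map $(r_i\nabla_{x^i}g^s_i)_{i\in I}$ has a symmetric Jacobian in $x^I$, so it is the gradient in $x^I$ of some function. If $I_-$ is convex, this function is concave in $x^{I_-}$. Then $I$ has a minmax potential, by Proposition 1. In type III the team $I_-$ is therefore not convex. We take a flexible $i_3\in I_-$ and put $\rho_3=1/r_{i_3}$. □

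### 4.2 From stationary points to equilibria

All boxes below have sides of length at least one. A point $z$ of a box is a *$\delta$-solution* for a vector field $F$ if, for each coordinate $v$,

$$
F_v(z)>\delta\ \Rightarrow\ z_v\text{ is at its lower bound},\qquad F_v(z)<-\delta\ \Rightarrow\ z_v\text{ is at its upper bound}.
$$

Let the coordinates be divided into minimizing and maximizing ones. A point is *$\delta$-stationary* for a function $f$ if it is a $\delta$-solution for the field with entries $\partial_vf$ in the minimizing coordinates and $-\partial_vf$ in the maximizing ones.

**Assumption 1** Either $\mathcal C$ is of type III, or $\mathcal C$ is of type II and there are no maximizing coordinates. □

**Proposition 5** *Let $f(z)=f_1(z^1)+f_2(z^2)+q(z^1,z^2,z^3)$ on a box of dimension $d$, where $z^1,z^2$ are minimizing and $z^3$ is maximizing. Suppose that $q$ is a quadratic polynomial and $f_1,f_2$ are $C^2$. Let $S\ge2$ bound $d$, the coordinates in the box, the coefficients of $q$, and the partial derivatives of $f_1,f_2$ up to order two. Under Assumption 1, there is a normalized game with $O(d^2)$ variables and coupling in $\mathcal C$ such that every $S^{-C}$-equilibrium determines a $1/S$-stationary point of $f$. The function $f_\alpha$ enters only the private cost of player $i_\alpha$.*

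*Proof* Give $z^\alpha$ to player $i_\alpha$, and let $R$ be the diagonal matrix with entries $\rho_\alpha$ on $z^\alpha$. We imitate the field $R\nabla f$. Up to a constant,
$$
f(z)=\sum_{\alpha=1,2}\Big(f_\alpha(z^\alpha)+\tfrac{S^2}2\|z^\alpha\|^2\Big)+\ell^Tz+\tfrac12z^TQz,
$$
with $Q$ symmetric. The functions in parentheses are convex. They and the linear terms, multiplied by the appropriate $\rho_\alpha$, go into the private costs.

Write $RQ=\sum_kc_kR_k$, with $O(d^2)$ matrices $R_k$ of the form (6) and $0<c_k\le S^C$. For each $k$, add $c_k$ times a fixed available matrix that realizes $R_k$, with new auxiliary variables $u$. Let $E$ be its auxiliary block, and let $u^*$ be the value, linear in $z$, at which the auxiliary field vanishes. Confine $u$ to a box of radius $CS$ that contains every such $u^*$.

Let $F$ be the field of the resulting game. At a $\delta$-solution, the error $e=u-u^*$ satisfies $c_ke_v(Ee)_v\le\delta|e_v|$ for every $v$. Since $E$ is a P-matrix, $c_k\|e\|_\infty\le C\delta$. The $z$-part of $F$ thus differs from $R\nabla f$ by at most $Cd^2\delta$. For $\delta=S^{-C}$, the point $z$ is $1/S$-stationary.

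It remains to obtain a $\delta$-solution. The field $F$ has a Lipschitz constant $L\in[1,S^C]$ in the maximum norm. Put $\kappa=\delta/(2L)$ and take a $\kappa\delta/8$-equilibrium $x$. Move each coordinate that is within $\kappa$ of a bound onto that bound, and call the result $\bar x$.

If $F_v(\bar x)>\delta$, then $F_v(x)>\delta/2$. Lowering $x_v$ by $\kappa$ would gain its owner more than $\kappa\delta/2-L\kappa^2/2=\kappa\delta/4$, so this move is infeasible. Hence $\bar x_v$ is at its lower bound. The other sign is symmetric.

Finally, map the boxes to unit cubes and divide all objectives by a common power of $S$. This normalizes the game. □

A *split problem* is a task for two parties, Alice and Bob. They must find a $1/S$-stationary point, on a box $Z\subset\mathbb R^m$, of

$$
f(z)=\sum_{j=1}^JA_j(z)B_j(z),
$$

where Alice knows the $C^2$ functions $A_j$ and Bob knows the $C^2$ functions $B_j$. The *size* $S\ge2$ bounds $m$, $J$ and the coordinates in $Z$. It also bounds these functions and their partial derivatives up to order two on $Z+[-1,1]^m$.

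**Proposition 6** *Under Assumption 1, a split problem can be solved with $\operatorname{Com}(C(m+J)^2,S^{-C})$ bits.*

*Proof* We first remove the products. Introduce minimizing variables $t_j\in[-S-1,S+1]$, put $w=(z,t)$, and let $\hat f=f_1+f_2$, where
$$
f_1(w)=\frac K2\sum_j(t_j-A_j(z))^2,\qquad f_2(w)=\sum_jt_jB_j(z).
$$
Let $K>S+1$ and $\delta\le1$. At a $\delta$-stationary point, $t_j$ is not at a bound, because there $\partial_{t_j}\hat f$ has the wrong sign and modulus greater than one. Hence $|K(t_j-A_j)+B_j|\le\delta$. It follows that
$$
|\partial_{z_v}\hat f-\partial_{z_v}f|\le S^2\big(\delta+(S+1)/K\big).
$$

Next we separate the variables. Introduce minimizing copies $w^1,w^2$ of $w$, in the box enlarged by one on each side, and let
$$
\check f=f_1(w^1)+f_2(w^2)+\tfrac\kappa2\big(\|w^1-w\|^2+\|w^2-w\|^2\big).
$$
Let $L$ bound the partial derivatives of $f_1,f_2$ up to order two, and let $\kappa>L+1$. As before, at a $\delta$-stationary point the copies are interior, and $|\partial_vf_\alpha(w^\alpha)+\kappa(w_v^\alpha-w_v)|\le\delta$. Therefore
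$$
|\partial_{w_v}\check f-\partial_v\hat f(w)|\le2\delta+4SL(L+1)/\kappa .
$$

Choose $K$, then $\kappa$, then $1/\delta$ as large powers of $S$. A $\delta$-stationary point of $\check f$ then solves the split problem. Apply Proposition 5 to $\check f$, with the minimizing coordinates of $w$ included in $z^1$. Bob simulates player $i_2$, and Alice simulates all other players. □

### 4.3 Two hard split problems

Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\chi'\le2$ on $(0,1)$.

The first construction hides a descending path, as in [26], and splits its description between the parties, as in [4,6]. It uses the following theorem of Göös and Pitassi [16], which builds on Huynh and Nordström [18].

Consider a search problem on Boolean vectors $\alpha$ in which every input has a solution. Call an input *critical* if its solution is unique. Suppose that for every rule that selects a solution for each input, there are a critical input and $b$ disjoint sets of coordinates such that flipping any one set changes the selected solution. There is a universal function $\Gamma:\mathcal A\times\mathcal B\to\{0,1\}$ on finite sets for which solving the problem on $\alpha_e=\Gamma(a_e,b_e)$ requires $\Omega(b)$ bits of randomized communication. Here Alice holds $(a_e)$ and Bob holds $(b_e)$.

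**Proposition 7** *For every $k\ge2$ there are split problems with two variables, both minimizing, with $J=O(1)$ and size $k^{O(1)}$, that require $\Omega(k)$ bits of randomized communication.*

*Proof* An *edge* $e=(l,h,\sigma)$, with integers $1\le l\le k$, $0\le h\le k^2$ and $\sigma\in\{0,1\}$, leads from height $h$ at time $l-1$ to height $h+\sigma l$ at time $l$. Each word in $\{0,1\}^k$ defines a *path* starting at height $0$. Given a set $\alpha$ of edges, the task is to output the final height if $\alpha$ is a path. For other $\alpha$, every height is a solution.

Let $\pi$ be a path, and let $\pi_j$ be obtained by flipping the $j$th letter of its word. From time $j$ on, their heights differ by $\pm j$. So the $k$ sets $\pi_j\setminus\pi$ are disjoint. On the input $\pi\cup\pi_j$, any selection rule disagrees with the final height of at least one of the two paths. Averaging over the edges of the cube $\{0,1\}^k$, we find a path for which at least $k/2$ of these sets change the selection. The task therefore needs $\Omega(k)$ bits when $\alpha$ is split by $\Gamma$.

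We now encode the task. Put $\beta(u)=\chi(1-16u^2)$ and $\gamma_e(t)=h+\sigma l\,\chi(3(t-l)+2)$. Let $\zeta_1,\dots,\zeta_k$ be a smooth partition of unity on $\mathbb R$ with uniformly bounded first and second derivatives. We require $\zeta_l$ to be supported in $[l-\frac54,l+\frac14]$, except that $\zeta_1$ extends to the left and $\zeta_k$ to the right. With $Y=k^2+1$, define on $[-1,k]\times[-1,Y]$

$$
f(t,y)=t+\chi(-t)\frac{y^2}{8Y^2}-\sum_{e\in\alpha}\psi_e(t,y),\qquad \psi_e=2(t+2)\zeta_l(t)\beta(y-\gamma_e(t)).
$$

Divide the edges into four groups according to $\sigma$ and the parity of $l$. Using slightly wider cutoffs in $t$ and in $y-\gamma_e(t)$, we obtain smooth functions $\bar\psi_e$ that equal $1$ on the support of $\psi_e$ and vanish on the supports of the other $\psi_{e'}$ in the same group. Within a group,
$$
\sum_e\Gamma(a_e,b_e)\psi_e=\sum_{a\in\mathcal A}\Big(\sum_{e:\,a_e=a}\psi_e\Big)\Big(\sum_e\Gamma(a,b_e)\bar\psi_e\Big).
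$$
So $f$ has the split form with $J=4|\mathcal A|+1$, and all the required bounds are polynomial in $k$.

Suppose that $\alpha$ is a path. Its curves $\gamma_e$ join into a curve $\gamma$ with $0\le\gamma\le k^2$ and $|\gamma'|\le6k$, and $\gamma(t)=0$ for $t\le0$. With $u=y-\gamma(t)$ we have $\sum_{e\in\alpha}\psi_e=2(t+2)\beta(u)$, and so
$$
\begin{aligned}
\partial_yf&=-2(t+2)\beta'(u)+\chi(-t)\frac{y}{4Y^2},\\
\partial_tf&=1-2\beta(u)+2(t+2)\beta'(u)\gamma'(t)-\chi'(-t)\frac{y^2}{8Y^2}.
\end{aligned}
$$

Take a $\delta$-stationary point, with $\delta\le ck^{-4}$ and $c$ small. Each term of $\partial_yf$ is zero or has the sign of $u$. Since $u<0$ at the lower bound of $y$ and $u>0$ at the upper bound, each term has modulus at most $\delta$. The derivative $\beta'$ is bounded away from zero where $\frac14\le\beta\le\frac34$. Hence $\beta(u)<\frac14$ or $\beta(u)>\frac34$.

In the first case $\partial_tf\ge\frac14-6k\delta>\delta$, so $t=-1$. Then $|u|=|y|\le4Y^2\delta$, which contradicts $\beta(u)<\frac14$. In the second case $\partial_tf\le-\frac12+6k\delta<-\delta$. So $t=k$ and $|y-\gamma(k)|<\frac14$, and rounding $y$ gives the final height. □

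The second construction starts from [15, Corollary 1.3]. That result provides constants $\Lambda_0\ge1$ and $\eta\in(0,1)$ with the following property. Suppose that Alice and Bob each know half of the components of a map $T:[0,1]^m\to[0,1]^m$ that is $\Lambda_0$-Lipschitz in the maximum norm. Then finding $z$ with $\|z-T(z)\|_\infty\le2\eta$ requires $2^{\Omega(m)}$ bits of randomized communication.

To turn this into a minmax problem we use a device of Bernasconi and Castiglioni [8]; see also [9]. It encodes signals by distances between minimizing and maximizing variables, and uses many copies with different regularizations. We include a proof because we need the split form.

**Proposition 8** *For every even $m$ there are split problems of size $m^{O(1)}$, with minimizing and maximizing variables, that require $2^{\Omega(m)}$ bits of randomized communication as $m\to\infty$.*

*Proof* Extend $T$ to $\mathbb R^m$ by projection onto the cube, and convolve it with $\omega_{\eta/\Lambda_0}$. Each party can do this for its own components. Let $G(z)$ be $z$ minus the result. It suffices to find a point of the cube with $\|G\|_\infty\le\eta$; call such a point *good*.

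On the cube, $\|G\|_\infty\le1$. Also $G_v\le0$ where $z_v=0$, and $G_v\ge0$ where $z_v=1$. The first partial derivatives of $G$ are bounded by $\Lambda=\Lambda_0+1$, and the second by a constant.

Put $L=m\Lambda+2$ and $\gamma=\eta^2/(4L^2(2m+1))$, and let $K\ge1$ be an integer to be chosen. For $1\le v\le m$ and $-K\le k\le K$, introduce a minimizing vector $x_{vk}$ and a maximizing vector $y_{vk}$, both in $[0,1]^m$. Define
$$
e_{vk}=x_{vk}-y_{vk},\qquad d_v=\sum_k\|e_{vk}\|^2,\qquad z_v=\chi(d_v-2m),
$$
$$
\sigma_v=\chi(-G_v(z)/\eta),\qquad H_v=\sum_kG(x_{vk})^Te_{vk},
$$
$$
f=\sum_v\sigma_vH_v+\frac\gamma2\sum_{v,k}k\,\|e_{vk}\|^2 .
$$
Each $\sigma_v$ is known to one party, and each $H_v$ is the sum of a function known to Alice and one known to Bob. Thus $f$ has the split form, with bounds polynomial in $m$ and $K$.

The fields of $y_{vk}$ and $x_{vk}$ are, respectively,
$$
U_{vk}=\sigma_vG(x_{vk})+\mu_{vk}e_{vk}\qquad\text{and}\qquad U_{vk}+\sigma_v\,JG(x_{vk})^Te_{vk},
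$$
where $JG$ is the Jacobian of $G$ and
$$
\mu_{vk}=\gamma k+\Delta_v,\qquad \Delta_v=2\chi'(d_v-2m)\sum_wH_w\frac{\partial\sigma_w}{\partial z_v}.
$$

Consider a $\delta$-stationary point with $\delta\le\eta/2$ and $(2K+1)(2\delta/\gamma)^2\le1$. Suppose that a coordinate of $e_{vk}$ is positive. In that coordinate $x_{vk}$ is above its lower bound and $y_{vk}$ is below its upper bound. So the corresponding entry of $U_{vk}$ lies in $[-\delta,\delta+\sigma_vm\Lambda]$. Negative coordinates are symmetric. Hence

$$
|\mu_{vk}|\,\|e_{vk}\|_\infty\le\delta+\sigma_v(m\Lambda+1)\le L. \tag{8}
$$

For fixed $v$ the numbers $\mu_{vk}$ have spacing $\gamma$. Therefore
$$
|H_v|\le m\sum_k\min\{1,L/|\mu_{vk}|\}\le6mL\gamma^{-1}\log(2K+1).
$$
Since $|\Delta_v|\le8m\Lambda\eta^{-1}\max_w|H_w|$, some $K=m^{O(1)}$ guarantees $|\Delta_v|\le\gamma K-1$. Then, for each $v$, at least $1/\gamma$ indices $k$ satisfy $|\mu_{vk}|\le1$.

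Assume that no $x_{vk}$ is good. We show that $z$ is good.

Suppose $G_v(z)>\eta$. Then $\sigma_v=0$, and (8) gives $\|e_{vk}\|_\infty\le2\delta/\gamma$ for all but at most one $k$. So $d_v\le2m$ and $z_v=0$, which contradicts $G_v(z)>0$.

Suppose $G_v(z)<-\eta$. Then $\sigma_v=1$. Take $k$ with $|\mu_{vk}|\le1$. If $\|e_{vk}\|_\infty\le\eta/(2L)$, the field of $x_{vk}$ is within $\eta/2$ of $G(x_{vk})$. Then $x_{vk}$ is an $\eta$-solution for $G$, and the signs of $G$ on the faces of the cube show that it is good. Since this is excluded, $d_v\ge\gamma^{-1}\eta^2/(4L^2)=2m+1$. So $z_v=1$, which contradicts $G_v(z)<0$.

Thus one of polynomially many candidates is good. The parties identify it with two bits per candidate. □

### 4.4 The trichotomy

**Theorem 1** *Let $\mathcal C$ be a class of couplings for a fixed number of players. There are positive constants $c,C,n_0$, depending on $\mathcal C$, such that the following hold.*

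(a) *If $\mathcal C$ is of type I, then $\operatorname{Com}(n,\varepsilon)\le Cn^2\log^2(n/\varepsilon)$.*

(b) *If $\mathcal C$ is of type II, then $\operatorname{Com}(n,\varepsilon)\le(n/\varepsilon)^C$, and $\operatorname{Com}(n_0,\varepsilon)\ge\varepsilon^{-c}$ for all small $\varepsilon$.*

(c) *If $\mathcal C$ is of type III, then $\operatorname{Com}(n,1/n)\ge2^{n^c}$ for all large $n$.*

*The upper bounds are attained by deterministic protocols.*

*Proof* The upper bounds follow from Propositions 2 and 3, applied to one component after another. In type II, Propositions 6 and 7 give $\operatorname{Com}(n_0,k^{-C})=\Omega(k)$ for a constant $n_0$. In type III, Propositions 6 and 8 give $\operatorname{Com}(m^C,m^{-C})\ge2^{\Omega(m)}$. The stated bounds follow because $\operatorname{Com}$ is nondecreasing in $n$ and nonincreasing in $\varepsilon$. □

*Remark 1* The theorem concerns the worst case over a class, and a class of type III contains many easy games. The closure assumptions matter too. Supermodular games, for example, are not preserved by $x^i\mapsto-x^i$ and do not form a class. □

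## 5 The minmax case

For piecewise affine couplings, and in particular for finite maxima of affine functions, the two tractable structures reduce to the one assumed in [14]. Say that $g$ has a *common term with weights $w>0$* if there is a jointly convex function $\phi$ such that $w_ig_i-\phi$ is independent of $x^i$ for every $i$. The game (1) is then equivalent to the game with objectives $w_ip_i(x^i)+\phi(x)$.

**Theorem 2** *Let $\mathcal C$ be strongly connected.*

(a) *If $\mathcal C$ is not of type III, there is $w>0$ such that every piecewise affine member of $\mathcal C$ has a common term with weights $w$.*

(b) *Suppose that $\mathcal C$ is generated by piecewise affine couplings. If there is one $w>0$ for which every generator has a common term, then $\mathcal C$ is of type I. Otherwise it is of type III.*

*Proof* (a) Let $r$ be as in Definition 3 and put $w_i=|r_i|$. Given a piecewise affine $g\in\mathcal C$, take a hyperplane arrangement on whose cells all $g_i$ are affine. The field $F=(w_i\nabla_{x^i}g_i)_i$ is constant on each cell.

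Consider a facet between two cells, with unit normal $\nu=(\nu^i)_i$. By continuity, $\nabla g_i$ jumps by some $\alpha_i\nu$ when the facet is crossed in the direction $\nu$. Convexity in $x^i$ gives $\alpha_i\ge0$ whenever $\nu^i\ne0$. The jump of $F$ is $D=(w_i\alpha_i\nu^i)_i$. We claim that $D=\alpha\nu$ for some $\alpha\ge0$.

If $g$ is $r$-monotone, then $D^Th\ge0$ for all $h$ with $\nu^Th>0$, which proves the claim. If $g$ has a minmax potential, that potential is continuous and affine on each cell, so its gradient jumps by some $\beta\nu$. Then $r_i\alpha_i=\beta$ whenever $\nu^i\ne0$, and the claim holds with $\alpha=|\beta|$.

The distributional Jacobian of $F$ is thus a sum of surface measures with densities $\alpha\nu\nu^T$. It is symmetric and positive semidefinite, so $F$ is almost everywhere the gradient of a convex function $\phi$. The Lipschitz function $w_ig_i-\phi$ has zero gradient in $x^i$ almost everywhere, and is therefore independent of $x^i$.

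(b) If $g$ has a common term $\phi$, then $(w_i\nabla_{x^i}g_i^s)_i=\nabla(\omega_s*\phi)$ is monotone. The assertion now follows from Proposition 1 and part (a). □

The monotone case of (a) is closely related to the theorem of Saks and Yu [22] that a monotone map with finite range on a convex domain is cyclically monotone.

*Remark 2* Part (a) also constrains finite minmax couplings $g_i=f_i+\max_jg_{ij}$ with $C^1$ data. At any point $b$, the quotients $(g(b+tx)-g(b))/t$ converge locally uniformly to the piecewise linear directional derivative $g'(b;\bullet)$, which therefore belongs to the class. In a strongly connected class that is not of type III, this first-order model has a common term at every point, always with the same weights. □

*Example 1* Let $N=2$, $\psi=|x^1-x^2|$ and $\delta>0$. The coupling $(\psi,\psi)$ has a common term exactly when $w_1=w_2$. The coupling $(\psi,(1+\delta)\psi)$ has one exactly when $w_1=(1+\delta)w_2$. Each generates a class of type I, and together they generate a class of type III. The couplings (2) built from both have the form
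$$
g_1=\phi_1+\phi_2,\qquad g_2=\phi_1+(1+\delta)\phi_2,
$$
with jointly convex $\phi_1$ and $\phi_2$. The two players agree on both criteria and differ only, by an arbitrarily small amount, on the trade-off between them. □

*Example 2* Remark 3 of [14] asks about players who use different smoothing parameters. Apply the log-exponential smoothing to $\max\{0,t\}$, with $t=x^1+x^2$, so that $g_i=s_i\log(1+e^{t/s_i})$. Row $i$ of the Jacobian of the field is $\alpha_i(t)(1,1)$, where
$$
\alpha_i(t)=\big(4s_i\cosh^2(t/(2s_i))\big)^{-1}.
$$
Both properties in Definition 2 require $r_1\alpha_1(t)=r_2\alpha_2(t)$ for all $t$. The generated class is therefore of type I if $s_1=s_2$, and of type III otherwise. This statement concerns fixed parameters. It does not decide whether a scheme in which both parameters tend to zero converges. □

For explicit minmax couplings, hardness does not depend on limits of couplings or on complicated private costs. We use [10, Theorem 4.1]: it is PPAD-hard to find an approximate stationary point, with inverse polynomial tolerance, of a minmax problem on a unit cube whose objective is a quadratic polynomial with coefficients in $[-1,1]$. A $\delta$-stationary point in our sense is such a point with tolerance $\delta$.

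**Theorem 3** *Let $\mathcal T$ be a finite set of couplings whose components are finite maxima of polynomials with rational coefficients. Suppose that $\mathcal T$ generates a class of type III. Then the bound in Theorem 1(c) holds already for couplings of the form (2). Moreover, it is PPAD-hard to compute an $\varepsilon$-equilibrium on the unit cube for a coupling (2) and convex quadratic private costs. This holds for rational data whose absolute values, like $1/\varepsilon$, are polynomially bounded in the input length.*

*Proof* Apply Proposition 5, with $f_1=f_2=0$, to the quadratic problem of [10]. This gives a quadratic game with polynomially bounded data and inverse polynomial tolerance.

The construction uses a fixed finite number of matrices (5). They were selected through strict inequalities, and (7), when it is used, holds on all of $\mathcal M$. We may therefore take their parameters, and the coefficients with which they are combined in $\mathcal M$, to be rational. Take $\omega_s$ to be the standard product bump function. After the derivatives are moved onto $\omega_s$, each entry is the integral of a fixed, efficiently computable Lipschitz function over a cube of fixed dimension. Riemann sums give the entries to any inverse polynomial accuracy in polynomial time. The same then holds for the multipliers in the construction, which are fixed rational expressions in these entries.

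Now replace each limit (4) by its quotient at a small rational $t$. Replace the convolution by a Riemann sum with mesh $t^3$ and nonnegative rational weights, and drop additive constants. Up to those constants, each objective changes by at most $t$ times a polynomial in the size. An inverse polynomial $t$ thus changes all regrets by less than half the tolerance. The resulting coupling has the form (2), with polynomially many terms and polynomially bounded data. This proves PPAD-hardness.

The same replacement applies to the quadratic couplings used for Theorem 1(c). The new couplings have polynomial Lipschitz constants, so normalizing them affects only the constant $c$. □

## 6 Conclusions

For closed classes of convex couplings with a fixed number of players, weighted monotonicity of every component is exactly the condition under which an equilibrium can be found with communication polynomial in $n$ and $\log(1/\varepsilon)$. Allowing components with a minmax potential gives exactly the classes for which communication polynomial in $n$ and $1/\varepsilon$ suffices. For strongly connected classes generated by piecewise affine terms, both conditions amount to a nonsmooth term that is, up to weights, common to all players.

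We have not optimized the exponents in types II and III, and our upper bounds count communication but not local computation. It would be interesting to classify families that are closed only under order-preserving substitutions, where supermodularity should provide further tractable cases.
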